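# Sharp Bernstein–von Mises Thresholds for Distributed (Non-)Bayesian Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when an agent running the distributed Bayes rule can recover the posterior of the pooled data. Wu and Uribe proved a Bernstein–von Mises theorem for this rule on a fixed, static, undirected network, at the scale $\sqrt t$ of one agent's sample. We allow any number $m$ of agents and any sequence of directed graphs, and we work at the efficient scale $\sqrt{mt}$. Our main result gives the expected total variation distance between an agent's tempered belief and the centralized posterior, non-asymptotically and up to constants that do not depend on the network. It yields a necessary and sufficient condition for the efficient Bernstein–von Mises theorem. For correctly specified agents on an undirected network whose links are active with probability $\lambda$, the condition is $\lambda t\gg t_{\rm hit}$, where $t_{\rm hit}$ is the hitting time of the random walk. On lazy static networks, misspecification raises the worst-case threshold to $m\,t_{\rm mix}^2$. Under correct specification, averaging past beliefs lowers it, from $m$ to $\sqrt m$ on expanders. Each threshold has a matching lower bound. We also compute the frequentist coverage of credible sets.

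## 1. Introduction

Sensor networks and federated databases collect more data than they can send to one place. In distributed Bayesian inference, also called non-Bayesian social learning, each agent pools its neighbors' beliefs and updates the result with its own observation. The subject goes back to DeGroot (1974) and Jadbabaie et al. (2012). Geometric pooling was analyzed by Lalitha et al. (2014), Shahrampour et al. (2016), Nedić et al. (2017) and Uribe et al. (2022).

The closest work to ours is Wu and Uribe (2025). They fix $m$ agents on a static, connected, undirected graph. They show that after $t$ rounds each belief is approximately $N(\hat\theta^j_t,(tV)^{-1})$, where $V$ is the average Fisher information and $\hat\theta^j_t$ is the agent's own M-estimator. To our knowledge this remains the strongest Bernstein–von Mises (BvM) theorem for the rule. They list coverage and general link failures as open problems. BvM theorems for generalized and weighted posteriors appear in Miller (2021) and Marusic et al. (2025). Campbell (2024) and Cvetković and Lie (2025) give general upper and lower bounds for the effect of perturbing a likelihood.

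Comparisons with a centralized observer exist in other settings. For finitely many hypotheses, see Braca et al. (2010), Shahrampour et al. (2016), Scala et al. (2026) and Carpentiero et al. (2026). Biau et al. (2016) compute the agent-averaged quadratic risk of estimating a common mean on a static network. Jadbabaie and Olshevsky (2015) express the steady-state disagreement of noisy consensus through hitting times, and Vizuete et al. (2020) study noise in randomized consensus. Inference for decentralized stochastic gradient descent on growing networks is treated by Gu and Chen (2024) and Li et al. (2026).

The pooled posterior has covariance about $(mtV)^{-1}$. *How many rounds does an agent need to reproduce it?* We answer this question as follows.

1. We extend the BvM theorem of Wu and Uribe to growing, directed and time-varying networks, under weaker conditions on the models (Theorem 2). We compute the coverage of credible sets (Corollary 4).
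2. We find the exact order of the distance to the centralized posterior on every network (Theorem 6, the main result). This characterizes the efficient BvM property (Corollary 7).
3. We evaluate this order under random link failures (Theorem 9), under worst-case misspecification (Theorem 11), and for the best geometric average of an agent's past beliefs (Theorem 12).

| Symbol | Meaning |
|---|---|
| $m,\ t,\ n=mt$ | agents, rounds, total sample size |
| $e_j,\ \mathbf 1,\ u$ | coordinate vector, all-ones array, uniform vector $(1/m,\dots,1/m)$ |
| $\lvert\cdot\rvert,\ \lvert\cdot\rvert_1$ | Euclidean and $\ell^1$ norms of a vector or array |
| $\lVert\cdot\rVert_q,\ \lVert\cdot\rVert_{TV}$ | $L^q$ norm of a random variable, total variation distance |
| $x\wedge y$ | minimum of $x$ and $y$ |

*Table 1: Notation.*

Sections 2 and 3 give the setting and assumptions. Section 4 proves asymptotic normality and Section 5 contains the main result. Sections 6 and 7 derive the thresholds. Section 8 gives examples and Section 9 discusses open questions. All proofs are in the appendices.

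## 2. Preliminaries

### 2.1 Distributed Bayesian Inference

There are $m\ge2$ agents. In round $k$, agent $i$ observes $X^i_k\sim\mathbb P^i_0$, and all observations are independent. The agent's model consists of densities $\mathsf p^i_\theta$, with $\theta$ in an open set $\Theta\subseteq\mathbb R^p$. The target parameter is $\theta_0\in\Theta$, and we write $g^i_\theta=\log(\mathsf p^i_\theta/\mathsf p^i_{\theta_0})$.

All agents start from a prior probability density $\pi$. Given row-stochastic matrices $A_0,A_1,\dots$, the distributed Bayes rule is

$$p^j_{t+1}(\theta)\propto \mathsf p^j_\theta(X^j_{t+1})\prod_{i=1}^m p^i_t(\theta)^{[A_t]_{ji}}.\tag{2.1}$$

The matrices are deterministic except in Section 6.

### 2.2 Distributed Bayes Posterior

For a real array $v=(v_{ki})_{k\le t,\,i\le m}$, put

$$\mathcal L_v(\theta)=\sum_{k,i}v_{ki}\,g^i_\theta(X^i_k).$$

For $v\ge0$, let $\Pi_v$ have density proportional to $e^{\mathcal L_v}\pi$. If this cannot be normalized, any total variation distance involving $\Pi_v$ is set to $1$.

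Iterating (2.1) shows that the belief of agent $j$ at time $t$ is $\Pi_w$, where

$$w_{ki}=[A_{t-1}\cdots A_k]_{ji}$$

and the empty product is the identity. The *tempered belief* and the *centralized posterior* are

$$P^j_{t,\beta}=\Pi_{\beta w}\quad(\beta>0),\qquad P^*_t=\Pi_{\mathbf 1}.$$

The tempered belief has density proportional to $\pi\,(p^j_t/\pi)^\beta$, so it needs no further communication. Wu and Uribe study $\beta=1$. Rescaling log-likelihoods to offset the averaging is an established device (Braca et al., 2010; Bordignon et al., 2023).

Let $\bar w_i=t^{-1}\sum_kw_{ki}$, and define

$$\kappa^j_t=\frac1{mt}\sum_{k,i}(mw_{ki}-1)^2,\qquad \rho^j_t=|\bar w-u|_1,\qquad m^j_t=\frac t{|w|^2}=\frac m{1+\kappa^j_t}.$$

The number $m^j_t\in[1,m]$ is an effective number of agents. The terms with $k=t$ give

$$\kappa^j_t\ge(m-1)/t.\tag{2.2}$$

On a static symmetric network, the average of $\kappa^j_t$ over $j$ is the relative excess risk in Theorem 4.1 of Biau et al. (2016).

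## 3. Assumptions

We fix $p,\Theta,\theta_0,\pi$, a constant $K\ge1$, and a closed ball $B\subset\Theta$ of radius $r_0$ around $\theta_0$. We also fix a nondecreasing function $\omega:(0,r_0]\to[0,K]$ with $\omega(0+)=0$. The constants $c,C,n_0$, and those implied by $\lesssim$ and $\asymp$, depend only on these objects unless we say otherwise. In particular, they do not depend on $m$, $t$, $j$ or the matrices.

**Assumption 1 (Regularity).** For each $i$ there are functions $F^i$, $\dot\ell^i$ and a symmetric matrix $V^i$ of operator norm at most $K$ such that, with $b^i=\mathbb E\dot\ell^i$ and $0<|h|\le r_0$:

- (a) $|g^i_\theta-g^i_{\theta'}|\le F^i|\theta-\theta'|$ for $\theta,\theta'\in B$, and $\|F^i\|_2\le K$;
- (b) $\|g^i_{\theta_0+h}-h^\top\dot\ell^i\|_2\le\omega(|h|)\,|h|$;
- (c) $|\mathbb Eg^i_{\theta_0+h}-h^\top b^i+\frac12h^\top V^ih|\le\omega(|h|)\,|h|^2$.

Expectations here are under $\mathbb P^i_0$. Conditions of this kind are standard (van der Vaart, 1998, Chapter 5; Kleijn and van der Vaart, 2012). They allow nonsmooth models such as the Laplace location family, and they allow singular $V^i$.

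We call agent $i$ *correctly specified* if $\mathbb P^i_0$ has density $\mathsf p^i_{\theta_0}$ and the model is differentiable in quadratic mean at $\theta_0$.

**Lemma 1.** *For a fixed finite set of correctly specified models, Assumption 1(a) implies 1(b) and 1(c) for suitable $K$ and $\omega$. Here $\dot\ell^i$ is the score, $b^i=0$, and $V^i$ is the Fisher information. Moreover, 1(a) holds if $\nabla\log\mathsf p^i_\theta$ is Lipschitz on $B$ with a square-integrable constant.*

The last condition is the one assumed by Wu and Uribe. Write

$$V=\frac1m\sum_iV^i,\qquad V^j_t=\sum_i\bar w_iV^i,\qquad b^j_t=\sum_i\bar w_ib^i.$$

**Assumption 2 (Prior).** The density $\pi$ is continuous and positive at $\theta_0$.

**Assumption 3 (Collective Identifiability).** We have $\sum_ib^i=0$ and $V\succeq K^{-1}I$, and one of the following holds.

- *Concave case:* $\Theta$ is convex and every $\theta\mapsto g^i_\theta(x)$ is concave.
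- *Bounded case:* $\Theta$ is bounded, Assumption 1(a) holds on all of $\Theta$, and $m^{-1}\sum_i\mathbb Eg^i_\theta\le-K^{-1}|\theta-\theta_0|^2$ on $\Theta$.

Thus $\theta_0$ minimizes the sum of the agents' Kullback–Leibler divergences. No single agent needs to identify it. Under misspecification the individual gradients $b^i$ need not vanish.

**Assumption 4 (Moments).** For each $i$, $\|F^i\|_4\le K$ and $\mathbb E|\dot\ell^i-b^i|\ge K^{-1}$.

The first inequality is used for upper bounds in expectation. The second excludes agents with a constant score and is used only for lower bounds.

## 4. Asymptotic Normality

In this section $t\to\infty$, while $m$, $j$, $\beta$, the models and the matrices may all depend on $t$. Let $\hat\theta^j_t$ be a maximizer of $\mathcal L_w$.

**Theorem 2 (BvM).** *Let Assumptions 1 and 2 hold. Suppose that, for some fixed $c>0$ and all large $t$,*

$$1\le\beta=O(m^j_t),\qquad \beta t\,|b^j_t|^2=O(1),\qquad V^j_t\succeq cI.\tag{4.1}$$

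*Suppose also that for every $\delta>0$ there is $\epsilon>0$ such that*

$$\mathbb P\Big(\sup_{|\theta-\theta_0|\ge\delta}\mathcal L_w(\theta)\le-\epsilon t\Big)\to1.\tag{4.2}$$

*Then $\hat\theta^j_t$ exists with probability tending to one, and*

$$\big\|P^j_{t,\beta}-N\big(\hat\theta^j_t,(\beta tV^j_t)^{-1}\big)\big\|_{TV}\to0\quad\text{in probability}.$$

Condition (4.2) is the testing assumption of Wu and Uribe, in the form their proof uses. In their setting $\beta=1$, $b^j_t=0$ and $V^j_t\to V$. By Lemma 1, Theorem 2 therefore contains their normal limit and the posterior consistency that follows from it. It needs no connectivity, symmetry or bound on $m$, and it does not assume that $\hat\theta^j_t$ is consistent.

**Lemma 3.** *Under Assumption 1, condition (4.2) holds in each of two situations: the models are as in the concave case and (4.1) holds; or Assumption 3 holds and $\rho^j_t\to0$.*

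Let $q_\alpha$ be the $1-\alpha$ quantile of $\chi^2_p$. By Theorem 2, the ellipsoid

$$\mathcal C=\{\theta:\ \beta t\,(\theta-\hat\theta^j_t)^\top V^j_t(\theta-\hat\theta^j_t)\le q_\alpha\}$$

has $P^j_{t,\beta}$-mass tending to $1-\alpha$.

**Corollary 4 (Coverage).** *In Theorem 2, let the agents be correctly specified, let the variables $|\dot\ell^i|^2$ be uniformly integrable, and let $\beta=o(t)$. Then, with $\xi\sim N(0,I_p)$,*

$$\mathbb P(\theta_0\in\mathcal C)=\mathbb P(\xi^\top\Gamma\xi\le q_\alpha)+o(1),\qquad \Gamma=\frac\beta t(V^j_t)^{-1/2}\Big(\sum_{k,i}w_{ki}^2V^i\Big)(V^j_t)^{-1/2}.$$

*In particular:*

- *(a) For $\beta=1$, the coverage is at least $1-\alpha-o(1)$. If $m$ is fixed and $\kappa^j_t\to0$, it tends to $\mathbb P(\chi^2_p\le mq_\alpha)$.*
- *(b) For $\beta=m$, the coverage tends to $1-\alpha$ if $\kappa^j_t\to0$.*
- *(c) For $\beta=m^j_t$, the coverage tends to $1-\alpha$ if all $V^i$ are equal.*

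The fixed networks of Wu and Uribe satisfy $\kappa^j_t\to0$. By part (a), their credible sets are valid but too wide by a factor $\sqrt m$.

## 5. Distance to the Centralized Posterior

Theorem 2 centers each belief at the agent's own estimator. Efficiency requires a comparison with $P^*_t$, which we first make for arbitrary weights.

**Proposition 5.** *Let Assumptions 1–4 hold and let $n=mt\ge n_0$. For a deterministic array $v\ge0$, put*

$$\eta(v)=\frac1{\sqrt n}\Big(|v-\mathbf 1|+\Big|\sum_{k,i}v_{ki}b^i\Big|\Big).$$

*Then*

$$c\,(1\wedge\eta(v))\le\mathbb E\|\Pi_v-P^*_t\|_{TV}\le C\,(\eta(v)+n^{-1}).$$

The proof compares the two posteriors directly. Our assumptions give no rate for a Gaussian approximation of either one, so passing through such an approximation would lose the result.

**Theorem 6 (Exact Order).** *Let Assumptions 1–4 hold. For all $m\ge2$ and $t\ge1$ with $mt\ge n_0$, all row-stochastic matrices, all agents $j$ and all $\beta>0$,*

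$$\mathbb E\big\|P^j_{t,\beta}-P^*_t\big\|_{TV}\ \asymp\ 1\wedge\Big(\Big|\frac\beta m-1\Big|+\sqrt{\kappa^j_t}+\sqrt{mt}\,|b^j_t|\Big).$$

The first term is the cost of a wrong spread. The second is the noise caused by unequal weights. The third is the bias caused by agents whose models favor different parameters. The lower bound shows that these errors cannot cancel.

Let $\hat\theta_t$ be the maximum likelihood estimator based on all $mt$ observations.

**Corollary 7 (Efficient BvM).** *Let Assumptions 1–4 hold along a sequence of problems with $mt\to\infty$. Then*

$$\big\|P^j_{t,\beta}-N\big(\hat\theta_t,(mtV)^{-1}\big)\big\|_{TV}\to0\quad\text{in probability}$$

*if and only if $\beta/m\to1$, $\kappa^j_t\to0$ and $mt\,|b^j_t|^2\to0$.*

By (2.2), tempering the current belief can be efficient only when $t\gg m$, even on the complete graph.

## 6. Time-Varying Graphs

We now evaluate $\kappa^j_t$ when links fail at random. Constants in this section may also depend on $\gamma$.

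**Assumption 5 (Graph).** The matrix $A$ is symmetric, stochastic and irreducible, and $A\succeq-(1-\gamma)I$ for some $\gamma\in(0,1]$. The matrices $A_k$ are symmetric, stochastic, and independent of each other and of the data. For some $\lambda\in(0,1]$ and all $i\ne l$,

$$[A_k]_{il}\le A_{il},\qquad \mathbb E[A_k]_{il}=\lambda A_{il}.$$

The spectral condition holds if every $A_{ii}\ge\gamma/2$. Links may be arbitrarily dependent within a round. The assumption covers static graphs, independent link failures, gossip along one uniformly chosen link, and the model of Wu and Uribe in which all links fail together.

Consider the continuous-time random walk with jump rates $A_{il}$, started from a uniformly chosen agent. Let $\tau_j$ be the time at which it first visits $j$, and set $t_{\rm hit}=\max_j\mathbb E\tau_j$.

**Proposition 8.** *Under Assumption 5, for all $t$ and $j$,*

$$\mathbb E\Big[1\wedge\sqrt{\kappa^j_t}\Big]\asymp\sqrt{\mathbb E\Big[1\wedge\frac{\tau_j}{\lambda t}\Big]},\qquad \max_j\mathbb E\Big[1\wedge\frac{\tau_j}{\lambda t}\Big]\asymp1\wedge\frac{t_{\rm hit}}{\lambda t}.$$

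**Theorem 9 (Hitting Time Threshold).** *Let Assumptions 1–5 hold, with all $b^i=0$ and $mt\ge n_0$. Then, for every agent $j$,*

$$\mathbb E\|P^j_{t,m}-P^*_t\|_{TV}\asymp\sqrt{\mathbb E\Big[1\wedge\frac{\tau_j}{\lambda t}\Big]}.$$

*Consequently,*

$$\max_j\mathbb E\|P^j_{t,m}-P^*_t\|_{TV}\asymp1\wedge\sqrt{\frac{t_{\rm hit}}{\lambda t}}.$$

Agent $j$ thus satisfies the efficient BvM theorem exactly when $\tau_j/(\lambda t)\to0$ in probability. Every choice of agent does so exactly when $\lambda t/t_{\rm hit}\to\infty$.

Wu and Uribe (2025, Section 7) suggest a phase transition at $\lambda=2/m$, below which the communication frequency would not matter. The distance to the centralized posterior has no such transition: its order depends on $\lambda$ only through $\lambda t$. Their suggestion rests on an almost sure bound for $\limsup_t\sum_{k,i}|w_{ki}-1/m|$. That limit superior is in fact infinite for $\lambda<1$ in their model. Arbitrarily long runs of silent rounds occur, and each round of a run ending at time $t$ contributes $2(1-1/m)$.

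## 7. Misspecification and Averaging on Static Graphs

Throughout this section $A_k=A$, where $A$ is symmetric, stochastic, irreducible and *lazy*, meaning that $A_{ii}\ge1/2$. Let $L=I-A$, with pseudoinverse $L^+$, and define

$$t_{\rm mix}=\min\Big\{s:\ \max_j|A^se_j-u|_1\le\tfrac12\Big\},\qquad t_{\rm avg}=\sqrt m\,\max_j|L^+e_j|.$$

### 7.1 Misspecified Models

The next lemma is a quantitative form of the known equivalence between Cesàro and lazy mixing times; see Peres and Sousi (2015).

**Lemma 10.** *With universal constants, $\max_j\rho^j_t\asymp1\wedge(t_{\rm mix}/t)$.*

For correctly specified agents under Assumptions 1–3, the limit of Wu and Uribe, with covariance $(tV)^{-1}$, therefore holds whenever $t\gg t_{\rm mix}$. This range cannot be enlarged. Gaussian location models with precision $2$ where $\bar w_i>1/m$, and precision $1$ elsewhere, have $V^j_t-V=\rho^j_t/2$.

Efficiency under misspecification takes much longer.

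**Theorem 11 (Misspecified Threshold).** *Under Assumptions 1–4, for $mt\ge n_0$,*

$$\max_j\mathbb E\|P^j_{t,m}-P^*_t\|_{TV}\lesssim1\wedge\sqrt{\frac{m\,t_{\rm mix}^2}t}.$$

*Conversely, for every $A$ and $t$ with $mt$ above a universal constant, some Gaussian location problem satisfies Assumptions 1–4 with universal constants and attains this order.*

### 7.2 Averaged Beliefs

An agent can get below the hitting time threshold without sending any extra message. For deterministic $a=(a_0,\dots,a_{t-1})\ge0$, let $\bar P^j_{t,a}$ have density proportional to

$$\pi\prod_{r=0}^{t-1}\big(p^j_{t-r}/\pi\big)^{ma_r}.$$

This applies the idea of iterate averaging (Polyak and Juditsky, 1992) to log-beliefs.

**Theorem 12 (Optimal Averaging).** *Let Assumptions 1–4 hold, with all $b^i=0$ and $mt\ge n_0$. Then*

$$\max_j\ \inf_{a\ge0}\ \mathbb E\|\bar P^j_{t,a}-P^*_t\|_{TV}\asymp1\wedge\sqrt{\frac{t_{\rm avg}}t}.$$

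*The upper bound is achieved for every agent by equal weights $1/W$ on the last $W=t\wedge\lceil t_{\rm avg}\rceil$ beliefs. Moreover, $t_{\rm avg}\le t_{\rm hit}$.*

Table 2 evaluates the thresholds for lazy simple random walks. The mixing times and spectra are standard (Levin and Peres, 2017). The other entries follow from the spectra, the definition of $t_{\rm avg}$, and $\mathbb E\tau_j=mL^+_{jj}$.

| Graph | Scale $\sqrt t$: $t_{\rm mix}$ | Efficient, averaged: $t_{\rm avg}$ | Efficient: $t_{\rm hit}$ | Efficient, misspecified: $m\,t_{\rm mix}^2$ |
|---|---|---|---|---|
| Cycle | $m^2$ | $m^2$ | $m^2$ | $m^5$ |
| Two-dimensional torus | $m$ | $m$ | $m\log m$ | $m^3$ |
| Three-dimensional torus | $m^{2/3}$ | $m^{2/3}$ | $m$ | $m^{7/3}$ |
| Regular expander of fixed degree | $\log m$ | $\sqrt m$ | $m$ | $m\log^2m$ |
| Complete graph | $1$ | $\sqrt m$ | $m$ | $m$ |

*Table 2: Orders of the sharp thresholds for $t$.*

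## 8. Illustrative Examples

Fix a constant $M\ge1$.

### 8.1 Distributed Logistic Regression

Let $\Theta=\mathbb R^p$. Agent $i$ observes pairs $(Z^i,Y^i)$ from a logistic regression with coefficient $\theta_0$ and its own covariate distribution. Assume that

$$|Z^i|\le M,\qquad \mathbb E|Z^i|\ge M^{-1},\qquad \frac1m\sum_i\mathbb E\,Z^i(Z^i)^\top\succeq M^{-1}I.$$

Each agent's covariates may be confined to a single line.

### 8.2 Distributed Detection

Let $\Theta=(0,1)^2$. A sensor at $z^i\in[0,1]^2$ observes $|\theta_0-z^i|$ plus standard Gaussian noise. Assume that $|z^i-\theta_0|\ge M^{-1}$, and that the empirical covariance matrix of the sensor positions is at least $M^{-1}I$. Every $V^i$ has rank one, so a theorem that requires nonsingular individual information does not apply.

**Proposition 13.** *Both examples satisfy Assumptions 1, 3 and 4, with $b^i=0$ and with constants independent of $m$.*

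For instance, suppose the sensors communicate through the lazy walk on a two-dimensional torus, with each link active with probability $\lambda$. By Theorem 9, every sensor recovers the pooled posterior if and only if $\lambda t\gg m\log m$.

## 9. Discussion and Future Directions

The distance from a distributed belief to the pooled posterior is determined, up to constants, by the temperature, the noise index $\kappa^j_t$ and the bias $b^j_t$. The last two are controlled by hitting and mixing times.

Our constants depend on the dimension $p$, and we have not treated growing dimension. Theorems 11 and 12 concern static graphs; their analogues under link failures are open. Finally, the lower bounds apply to the rule (2.1) and to deterministic geometric averages of its output. They do not apply to arbitrary protocols, which could for example relay raw data.

## Appendix A. Proofs

We translate the parameter so that $\theta_0=0$, and extend $\pi$ by zero outside $\Theta$. For a real array $y$, write

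$$G_y=\mathcal L_y-\mathbb E\mathcal L_y,\qquad S_y=\sum_{k,i}y_{ki}\dot\ell^i(X^i_k).$$

By Assumption 1(a,b), each coordinate of $\dot\ell^i$ is almost surely at most $F^i$ in absolute value. The supporting Lemmas 14–16 are proved in Appendix B, independently of this appendix.

### A.1 Proofs of Results in Sections 3 and 4

**Proof of Lemma 1.** We drop the index $i$. Differentiability in quadratic mean gives

$$\sqrt{\mathsf p_h/\mathsf p_0}=1+\tfrac12h^\top\dot\ell+o_P(|h|).$$

Hence $(g_h-h^\top\dot\ell)/|h|\to0$ in probability. This ratio is dominated by $F+|\dot\ell|\in L^2$, which proves 1(b).

Theorem 7.2 of van der Vaart (1998) states that $\mathbb E\dot\ell=0$ and that, with $\mathcal I=\mathbb E\dot\ell\dot\ell^\top$ and $h_N\to h$,

$$\sum_{k\le N}g_{h_N/\sqrt N}(X_k)=N^{-1/2}\sum_{k\le N}h^\top\dot\ell(X_k)-\tfrac12h^\top\mathcal Ih+o_P(1).$$

By 1(b), the left side minus its mean equals the first term on the right plus $o_P(1)$. Therefore $N\,\mathbb Eg_{h_N/\sqrt N}\to-\frac12h^\top\mathcal Ih$. Given a sequence $\theta\to0$, take $N=\lceil|\theta|^{-2}\rceil$ and pass to subsequences along which $\sqrt N\theta$ converges. This proves 1(c).

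Finally, suppose the gradient is Lipschitz with constant $F'\in L^2$. The gradient at $0$ is also the derivative in probability, so it equals $\dot\ell$ almost surely. Thus 1(a) holds with $F=|\dot\ell|+r_0F'$. ∎

**Proof of Theorem 2.** Apply Lemma 16 with $v=\beta w$. Here $N=\beta t$, $|v|^2/N=\beta/m^j_t$, $\sum v_{ki}b^i=Nb^j_t$ and $\bar V=V^j_t$. ∎

**Proof of Lemma 3.** It suffices to treat small $\delta$. In the first situation $b^j_t\to0$. For $|\theta|=\delta$ and large $t$, Assumption 1(c) gives

$$t^{-1}\mathbb E\mathcal L_w(\theta)\le\delta|b^j_t|-c\delta^2/2+\omega(\delta)\delta^2\le-c\delta^2/4.$$

So Lemma 15(a) applies. In the second situation Lemma 15(b) applies. In both, the failure probability is $O(|w|^2/t^2)=O(1/t)$. ∎

**Proof of Corollary 4.** Let $\Delta=\sqrt{\beta/t}\,S_w$. By Lemma 16,

$$\beta t\,(\hat\theta^j_t)^\top V^j_t\hat\theta^j_t=|(V^j_t)^{-1/2}\Delta|^2+o_P(1).$$

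By Lemma 1, the vector $(V^j_t)^{-1/2}\Delta$ has mean zero and covariance $\Gamma$. The coefficients of the scores in $\Delta$ are at most $\sqrt{\beta/t}\to0$, and their squares sum to $\beta/m^j_t=O(1)$. Uniform integrability then gives Lindeberg's condition.

Apply the central limit theorem along subsequences on which $\Gamma$ converges. The limiting quadratic form has no atom at $q_\alpha>0$, so the coverage formula follows.

For (b), put $v=mw$. By Cauchy–Schwarz, the operator norm of $\Gamma-I$ is at most

$$\frac Cn\sum_{k,i}v_{ki}|v_{ki}-1|\le C\sqrt{\kappa^j_t(1+\kappa^j_t)}\to0.$$

For (a), $w_{ki}^2\le w_{ki}$ and $V^i\succeq0$ give $\Gamma\preceq I$. If $m$ is fixed and $\kappa^j_t\to0$, the computation for (b) gives $m\Gamma\to I$. In (c), $\Gamma=I$. ∎

### A.2 Proofs of Results in Section 5

**Proof of Proposition 5.** Put $d=v-\mathbf 1$ and $\eta=\eta(v)$. Since $\sum_ib^i=0$, we may replace $v$ by $d$ in the second term of $\eta$. Also $|d|_1/n\le|d|/\sqrt n\le\eta$.

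Fix $\delta\le r_0$ such that $\omega(\delta)\le1/(4K)$ and $\pi(0)/2\le\pi(\theta)\le2\pi(0)$ for $|\theta|\le\delta$. Take $n_0\ge\delta^{-2}$, so that $H=\{|h|\le\delta\sqrt n\}$ contains the unit ball $U$. Define

$$\Lambda(h)=\mathcal L_{\mathbf 1}(h/\sqrt n),\qquad D(h)=\mathcal L_d(h/\sqrt n).$$

Assumptions 1(c) and 3 give, on $H$,

$$-C|h|^2\le\mathbb E\Lambda(h)\le-\frac{|h|^2}{4K},\qquad |\mathbb ED(h)|\le C\eta\,(1+|h|^2).\tag{A.1}$$

Steps 1–3 prove the upper bound. There we may assume that $\eta\le\eta_0$ for a small constant $\eta_0\le1/2$. Steps 4–6 prove the lower bound for all $\eta>0$.

*Step 1: envelopes.* Take $\Xi_{\mathbf 1}$ and $\Xi_d$ from Lemma 14(c), with $N=n$, and put $\Xi=1+\Xi_{\mathbf 1}+\Xi_d$. Then $\|\Xi_d\|_4\le C\eta$ and $\|\Xi\|_4\le C$. For any $\epsilon'>0$, Young's inequality gives

$$\Xi\,(1+|h|)^{3/2}\le\epsilon'(1+|h|)^2+C_{\epsilon'}\Xi^4.$$

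Choose $\eta_0$ and $\epsilon'$ small. Together with (A.1), this shows that for all $\nu\in[0,1]$,

$$\Lambda+\nu D\le-c|h|^2+C_1\Xi^4\ \text{ on }H,\qquad \Lambda+\nu D\ge-C_1\Xi^4\ \text{ on }U.\tag{A.2}$$

*Step 2: interpolation.* Let $Q_\nu$ be the probability measure on $H$ with density $q_\nu\propto e^{\Lambda+\nu D}\pi(h/\sqrt n)$. This is the geometric path of path sampling (Gelman and Meng, 1998). By (A.2),

$$\int e^{c|h|^2/2}\,dQ_\nu\le Ce^{2C_1\Xi^4}.$$

Jensen's inequality then gives $\int(1+|h|)^2dQ_\nu\le C\Xi^4$.

Since $D$ is bounded on $H$, we have $\partial_\nu q_\nu=(D-\int D\,dQ_\nu)\,q_\nu$. Moreover, $|D(h)|\le\Xi_d(1+|h|)^{3/2}+C\eta(1+|h|^2)$. Hence

$$\|Q_1-Q_0\|_{TV}\le\sup_\nu\int|D|\,dQ_\nu\le C(\Xi_d\,\Xi^3+\eta\,\Xi^4).$$

By Hölder's inequality, the right side has expectation at most $C\eta$.

*Step 3: tails.* Let $N=|v|_1$. Then $|N-n|\le\eta n$ and $|v|\le2\sqrt n$. In the notation of Lemma 15,

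$$\rho(v)\le|v/N-\mathbf 1/n|_1\le2\eta.$$

After decreasing $\eta_0$, Lemma 15(b) applies to both $v$ and $\mathbf 1$. Together with Markov's inequality, it shows that outside an event of probability $C/n$,

$$\sup_{|\theta|\ge\delta}\max(\mathcal L_v,\mathcal L_{\mathbf 1})\le-\epsilon n/2,\qquad C_1\Xi^4\le\epsilon n/4.$$

When these inequalities hold, (A.2) shows that both normalizing constants are finite and at least $cn^{-p/2}e^{-\epsilon n/4}$. Each posterior then gives $\{|\theta|>\delta\}$ mass at most $Cn^{p/2}e^{-\epsilon n/4}\le C/n$. Conditioned on $\{|\theta|\le\delta\}$ and rescaled, the two posteriors are $Q_1$ and $Q_0$. This proves the upper bound.

*Step 4: the linear term is not small.* Let $Y=S_d/\sqrt n$. Then $\mathbb E|Y|^2\le C\eta^2$. Symmetrization, the Kahane–Khintchine inequality, Jensen's inequality and Assumption 4 give

$$2\,\mathbb E|Y|\ge\mathbb E|Y-\mathbb EY|\ge\frac c{\sqrt n}\,\mathbb E\Big(\sum_{k,i}d_{ki}^2\,|\dot\ell^i(X^i_k)-b^i|^2\Big)^{1/2}\ge\frac{c\,|d|}{K\sqrt n}.$$

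Also $\mathbb E|Y|\ge|\mathbb EY|$, so $\mathbb E|Y|\ge c\eta$. By the Paley–Zygmund inequality, there is a constant $c_0>0$ with

$$\mathbb P(|Y|\ge c_0\eta)\ge c_0.$$

*Step 5: two likely events.* The quadratic term of $D$ cancels in $D(h)-D(-h)$. By Lemma 14(b), the variable

$$\mathcal R=\sup_{h\in U}|D(h)-D(-h)-2h^\top Y|$$

satisfies $\|\mathcal R\|_2\le4\,\omega_1(n^{-1/2})\,\eta$. For $n_0$ large, $\mathcal R\le c_0\eta/2$ with probability at least $1-c_0/4$.

Let $q^*$ be the density of $h=\sqrt n\,\theta$ under $P^*_t$. Apply (A.2) with $d=0$, Markov's inequality for $\Xi_{\mathbf 1}$, and Lemma 15(b) for the array $\mathbf 1$. With probability at least $1-c_0/4$, the unnormalized density $e^{\Lambda(h)}\pi(h/\sqrt n)$ is at least $c$ on $U$ and has integral at most $C+n^{p/2}e^{-\epsilon n}$. In that case $q^*\ge c_1>0$ on $U$.

*Step 6: reflection.* The three events of Steps 4 and 5 hold together with probability at least $c_0/2$. Work on their intersection. If $\Pi_v$ is undefined, the distance is $1$. Otherwise its rescaled density on $U$ is $q^*e^{D-z}$ for some real $z$. Since $|e^x-1|\ge\frac12(1\wedge|x|)$ and $U=-U$,

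$$2\|\Pi_v-P^*_t\|_{TV}\ge\frac{c_1}2\int_U1\wedge|D(h)-z|\,dh\ge\frac{c_1}4\int_U1\wedge|D(h)-D(-h)|\,dh.$$

On the cap $\{h\in U:h^\top Y\ge|Y|/2\}$, the last integrand is at least $1\wedge(c_0\eta/2)$. The volume of the cap is positive and depends only on $p$. This proves the lower bound. ∎

**Proof of Theorem 6.** Put $\beta'=\beta/m$. The array $mw-\mathbf 1$ sums to zero, so

$$\eta(\beta w)=\sqrt{(\beta'-1)^2+\beta'^2\kappa^j_t}+\beta'\sqrt n\,|b^j_t|.$$

If $|\beta'-1|\ge1/2$, both sides of the claim are of order one by Proposition 5. Otherwise

$$\eta(\beta w)\asymp|\beta'-1|+\sqrt{\kappa^j_t}+\sqrt n\,|b^j_t|.$$

Proposition 5 again gives the claim, because $1/n\le\sqrt{\kappa^j_t}$ by (2.2). ∎

**Proof of Corollary 7.** Lemmas 15(b) and 16 with $v=\mathbf 1$ show that $\|P^*_t-N(\hat\theta_t,(nV)^{-1})\|_{TV}\to0$ in probability. The stated convergence is therefore equivalent to $\|P^j_{t,\beta}-P^*_t\|_{TV}\to0$ in probability. As the distance is bounded, this is equivalent to convergence in mean. Apply Theorem 6. ∎

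### A.3 Proofs of Results in Section 6

Let $L=I-A$ have eigenvalues $0=\mu_1<\mu_2\le\dots\le\mu_m$ and orthonormal eigenvectors $\phi_l$. For $T>0$, put $R=(I+TL)^{-1}$ and

$$\psi_j(T)=mR_{jj}-1=m\sum_{l\ge2}\frac{\phi_l(j)^2}{1+T\mu_l}.$$

**Proof of Proposition 8.** Take $T=\lambda t$ and $L_k=I-A_k$. Both $L_k$ and $L-L_k$ are Laplacians with nonnegative edge weights. Hence

$$0\preceq L_k\preceq L\preceq(2-\gamma)I,\qquad \mathbb EL_k=\lambda L.$$

Set $x_0=e_j-u$ and $x_{s+1}=A_{t-s-1}x_s$ for $0\le s<t$. By symmetry, $x_s$ has coordinates $w_{t-s,i}-1/m$ for $s<t$. Thus $\kappa^j_t=\frac mt\sum_{s<t}|x_s|^2$. Note that $A_{t-s-1}$ is independent of $x_s$.

*Step 1: upper bound.* Since $R\preceq(I+TL_k)^{-1}$,

$$L_kRL_k\preceq L_k(I+TL_k)^{-1}L_k\preceq L_k/T.$$

Also $\lambda LR=(I-R)/t$. For $\Phi(x)=x^\top Rx$ and fixed $x$, it follows that

$$\mathbb E\Phi(A_kx)\le\Phi(x)-\frac2t\big(|x|^2-\Phi(x)\big)+\frac1tx^\top Lx\le\Big(1+\frac2t\Big)\Phi(x)-\frac\gamma t|x|^2.$$

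Apply this conditionally at $x=x_s$, multiply by $(1+2/t)^{-s-1}\ge e^{-2}$, and sum over $s<t$. The terms in $\Phi$ telescope, and $m\Phi(x_0)=\psi_j(T)$. Therefore

$$\mathbb E\kappa^j_t\le e^2\gamma^{-1}\psi_j(T).\tag{A.3}$$

*Step 2: lower bound.* For $z\in[0,1]$,

$$(1+t(1-z))\sum_{s<t}z^s=\sum_{s<t}z^s+t(1-z^t)\ge t.$$

Use this with $z=(1-\lambda\mu_l)^2$, for which $1-z\le2\lambda\mu_l$. The quantity $\sqrt{\kappa^j_t}$ is a norm of $(x_s)_{s<t}$, and $\mathbb Ex_s=(I-\lambda L)^sx_0$. Jensen's inequality gives

$$\Big(\mathbb E\sqrt{\kappa^j_t}\Big)^2\ge\frac mt\sum_{l\ge2}\phi_l(j)^2\sum_{s<t}(1-\lambda\mu_l)^{2s}\ge\frac12\psi_j(T).$$

By (A.3) and the Paley–Zygmund inequality, $\kappa^j_t\ge\psi_j(T)/8$ with probability at least $\gamma/(8e^2)$. Combining this with (A.3),

$$\mathbb E\Big[1\wedge\sqrt{\kappa^j_t}\Big]\asymp1\wedge\sqrt{\psi_j(T)}.$$

*Step 3: hitting times.* We use the classical renewal argument (Aldous and Fill, 2002). Let $\zeta$ be an independent exponential time with mean $T$. The walk has generator $-L$, so its transition matrix over the time $\zeta$ is $R$. Stationarity, the strong Markov property and lack of memory give $1/m=\mathbb P(\tau_j\le\zeta)\,R_{jj}$. Equivalently,

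$$\mathbb E\big[1-e^{-\tau_j/T}\big]=\frac{\psi_j(T)}{1+\psi_j(T)}.\tag{A.4}$$

Hence $\mathbb E[1\wedge(\tau_j/T)]\asymp1\wedge\psi_j(T)$, which proves the first claim.

*Step 4: the worst agent.* Identity (A.4) holds for every $T>0$. Multiplying by $T$ and letting $T\to\infty$ gives $\mathbb E\tau_j=mL^+_{jj}$. Consequently $\psi_j(T)\le t_{\rm hit}/T$ and $t_{\rm hit}\ge\operatorname{tr}L^+\ge1/\mu_2$.

If $T\ge t_{\rm hit}$, then $1+T\mu_l\le2T\mu_l$ for $l\ge2$, so $\max_j\psi_j(T)\ge t_{\rm hit}/(2T)$. If $T<t_{\rm hit}$, monotonicity in $T$ gives $\max_j\psi_j(T)\ge1/2$. This proves the second claim. ∎

**Proof of Theorem 9.** Condition on the matrices and apply Theorem 6 with $\beta=m$ and $b^j_t=0$. Its constants do not depend on the matrices. Take expectations and use Proposition 8. ∎

### A.4 Proofs of Results in Section 7

**Proof of Lemma 10.** Let $\|\cdot\|_\infty$ be the largest absolute row sum of a matrix. Put $J=\mathbf 1\mathbf 1^\top/m$ and $M_t=\sum_{s<t}(A^s-J)$, so that $\max_j\rho^j_t=\|M_t\|_\infty/t$. By submultiplicativity, $\|A^s-J\|_\infty\le2\cdot2^{-\lfloor s/t_{\rm mix}\rfloor}$. Hence

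$$\sum_{s\ge0}\|A^s-J\|_\infty\le4t_{\rm mix}.\tag{A.5}$$

Together with $\rho^j_t\le2$, this gives the upper bound.

For the lower bound we use Theorem 1.1 of Peres and Sousi (2015). For a finite irreducible reversible chain $P$, it bounds the mixing time of $(I+P)/2$ by a universal constant times the largest expected hitting time, under $P$, of a set of stationary mass at least $1/4$. We take $P=2A-I$, whose expected hitting times are at most those of $A$.

Let $E$ be a set of at least $m/4$ agents and let $f=L^+\mathbf 1_E$. Then $\max_i|f_i|\le\|L^+\|_\infty$, and $(A-I)f\ge1/4$ outside $E$. By optional stopping, the chain $A$ hits $E$ from any state in expected time at most $8\|L^+\|_\infty$. Therefore $t_{\rm mix}\le C\|L^+\|_\infty$.

For $t\ge t_{\rm mix}$ we have $\|A^t-J\|_\infty\le1/2$. The identity $M_t=L^+-(A^t-J)L^+$ then gives

$$\|M_t\|_\infty\ge\|L^+\|_\infty/2\ge c\,t_{\rm mix}.$$

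For $t<t_{\rm mix}$, choose an integer $q$ with $t_{\rm mix}\le qt\le2t_{\rm mix}$. Since $M_{qt}=\sum_{r<q}A^{rt}M_t$, we get $\|M_t\|_\infty/t\ge\|M_{qt}\|_\infty/(qt)\ge c/2$. ∎

**Proof of Theorem 11.** The entries of $A^s-J$ lie in $[-1,1]$, so (A.5) gives $\kappa^j_t\le4m\,t_{\rm mix}/t$. Since $\sum_ib^i=0$, we also have $|b^j_t|\le C\rho^j_t\le Ct_{\rm mix}/t$. Theorem 6 yields the upper bound.

For the converse, choose $j$ maximizing $\rho^j_t$ and put

$$\sigma_i=\operatorname{sign}(\bar w_i-1/m),\qquad b^i=\sigma_i-\frac1m\sum_l\sigma_l.$$

Let $\Theta=\mathbb R$, and let the prior and all observations be standard normal. Give agent $i$ the model $N(\theta-b^i,1)$. Then $g^i_\theta(x)=\theta(x+b^i)-\theta^2/2$ and $|b^i|\le2$, so Assumptions 1–4 hold with universal constants. Moreover, $b^j_t=\rho^j_t$. Theorem 6 and Lemma 10 bound the expected distance below by a constant times

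$$1\wedge\Big(\sqrt{mt}\,\big(1\wedge(t_{\rm mix}/t)\big)\Big)=1\wedge\sqrt{m\,t_{\rm mix}^2/t}.\qquad∎$$

**Proof of Theorem 12.** Laziness gives $\mu_l\in(0,1]$ for $l\ge2$. By definition,

$$t_{\rm avg}^2=\max_j\ m\sum_{l\ge2}\phi_l(j)^2\mu_l^{-2}.$$

Averaging over $j$ shows that $t_{\rm avg}\ge1/\mu_2\ge1$. Also $t_{\rm avg}^2\le t_{\rm hit}/\mu_2\le t_{\rm hit}^2$.

We have $\bar P^j_{t,a}=\Pi_v$, where the weights of round $t-s$ form the vector $m\sum_{r\le s}a_rA^{s-r}e_j$. Define

$$\bar a_s=\sum_{r\le s}a_r,\qquad z_{l,s}=\sum_{r\le s}a_r(1-\mu_l)^{s-r}.$$

Expanding in the eigenvectors gives

$$\eta(v)^2=\frac1t\sum_{s<t}(\bar a_s-1)^2+\frac mt\sum_{l\ge2}\phi_l(j)^2\sum_{s<t}z_{l,s}^2.\tag{A.6}$$

*Upper bound.* There is nothing to prove if $t<t_{\rm avg}$. Otherwise take $W=\lceil t_{\rm avg}\rceil$, with $a_r=1/W$ for $r<W$ and $a_r=0$ for $r\ge W$. The first term of (A.6) is at most $W/t$. Young's convolution inequality gives $\sum_sz_{l,s}^2\le|a|^2\mu_l^{-2}=W^{-1}\mu_l^{-2}$. Hence

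$$\eta(v)^2\le\frac{W+t_{\rm avg}^2/W}t\le\frac{3\,t_{\rm avg}}t.$$

Apply Proposition 5, noting that $1/n\le\sqrt{t_{\rm avg}/t}$.

*Lower bound.* Let $j$ attain the maximum defining $t_{\rm avg}$, let $a\ge0$ be arbitrary, and put $T=t\wedge\lfloor t_{\rm avg}\rfloor$. Regard $\bar a$ and $z_l$ as vectors indexed by $0\le s<T$. Summing the recursion $z_{l,s}=(1-\mu_l)z_{l,s-1}+a_s$ gives

$$\bar a_s=z_{l,s}+\mu_l\sum_{r<s}z_{l,r}.$$

The partial sum operator on $\mathbb R^T$ has norm at most $T$. Therefore

$$|\bar a|\le(1+\mu_lT)\,|z_l|\le2\mu_l\,t_{\rm avg}\,|z_l|.$$

If $|\bar a|\le\sqrt T/2$, the first term of (A.6) is at least $T/(4t)$. Otherwise $|z_l|^2\ge T/(16\mu_l^2t_{\rm avg}^2)$ for all $l\ge2$, and the second term is at least $T/(16t)$. Since $T\ge(t\wedge t_{\rm avg})/2$, Proposition 5 completes the proof. ∎

### A.5 Proofs of Results in Section 8

**Proof of Proposition 13.** In logistic regression, $g^i_\theta$ is concave and its first three derivatives are bounded in terms of $M$. This gives Assumption 1 and the fourth-moment bound. The score is $(Y^i-\mathbb E[Y^i\mid Z^i])Z^i$, and the conditional success probability is bounded away from $0$ and $1$. Hence $b^i=0$, $\mathbb E|\dot\ell^i|\ge c\,\mathbb E|Z^i|$ and $V^i\succeq c\,\mathbb EZ^i(Z^i)^\top$. The remaining conditions follow.

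In the detection problem, let $d^i_\theta=|\theta-z^i|-|\theta_0-z^i|$ and let $\xi$ be the noise. Then $g^i_\theta=\xi d^i_\theta-(d^i_\theta)^2/2$, and $F^i=|\xi|+\sqrt2$ is a Lipschitz constant on $\Theta$. Near $\theta_0$, the second derivatives of $d^i_\theta$ are bounded uniformly in $i$. Its gradient at $\theta_0$ is a unit vector $\mathsf e^i$. So Assumptions 1 and 4 hold with $\dot\ell^i=\xi\mathsf e^i$ and $V^i=\mathsf e^i(\mathsf e^i)^\top$.

The difference $|\theta-z^i|^2-|\theta_0-z^i|^2$ is at most $\sqrt8\,|d^i_\theta|$ in absolute value. It is affine in $z^i$ with slope $-2(\theta-\theta_0)$, so its empirical variance is at least $4|\theta-\theta_0|^2/M$. Thus

$$\frac1m\sum_i(d^i_\theta)^2\ge\frac{|\theta-\theta_0|^2}{2M}.$$

This gives the bounded case of Assumption 3. Letting $\theta\to\theta_0$ gives $V\succeq I/(2M)$. ∎

## Appendix B. Supporting Results

We use symmetrization and two classical inequalities.

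*Chaining* (van der Vaart and Wellner, 1996, Corollary 2.2.8). If a separable process $Z$ is sub-Gaussian for a semimetric $\mathsf d$ with packing numbers $\mathsf D(x)$, then

$$\mathbb E\sup_{\mathsf d(\theta,\theta')\le\epsilon}|Z_\theta-Z_{\theta'}|\le C\int_0^\epsilon\sqrt{\log\mathsf D(x)}\,dx.$$

*Kahane–Khintchine inequality* (Ledoux and Talagrand, 1991, Theorem 4.7). For $1\le q<\infty$, the $L^q$ and $L^1$ norms of a Rademacher sum in a normed space agree up to a factor depending only on $q$.

**Lemma 14 (Maximal Inequalities).** *Let Assumption 1 hold. Let $q=2$, or let $q=4$ and $\|F^i\|_4\le K$ for all $i$. There is a function $\omega_1$ with $\omega_1(0+)=0$, depending only on $p,K,\omega$, such that the following hold for every deterministic real array $y$ and every $0<\delta\le r_0$.*

*(a)* $\ \big\|\sup_{|\theta|\le\delta}|G_y(\theta)|\big\|_q\le C\delta|y|$.

*(b)* $\ \Big\|\sup_{|\theta|\le\delta}\big|\mathcal L_y(\theta)-\theta^\top S_y+\frac12\theta^\top\big(\sum_{k,i}y_{ki}V^i\big)\theta\big|\Big\|_2\le\omega_1(\delta)\,(\delta|y|+\delta^2|y|_1)$.

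*(c) For $N\ge r_0^{-2}$, the variable*

$$\Xi_y=\sup_{|h|\le r_0\sqrt N}\frac{|G_y(h/\sqrt N)|}{(1+|h|)^{3/2}}$$

*satisfies $\|\Xi_y\|_q\le C|y|/\sqrt N$.*

**Proof.** Let $\varphi^i_\theta$ be either $g^i_\theta$ or $g^i_\theta-\theta^\top\dot\ell^i$. Both vanish at $0$ and are Lipschitz with constant $(1+\sqrt p)F^i$. Put

$$Z_\theta=\sum_{k,i}y_{ki}\big(\varphi^i_\theta(X^i_k)-\mathbb E\varphi^i_\theta\big).$$

Given the data, the symmetrized process is sub-Gaussian for the semimetric $(1+\sqrt p)\,\Sigma\,|\theta-\theta'|$, where $\Sigma^2=\sum y_{ki}^2F^i(X^i_k)^2$. Minkowski's inequality gives $\|\Sigma\|_q\le K|y|$. For $x\le\delta$, an $x$-separated subset of the ball of radius $\delta$ has at most $(3\delta/x)^p$ points. The two inequalities above therefore give, for $\epsilon\in(0,1]$,

$$\Big\|\sup_{|\theta|,|\theta'|\le\delta,\ |\theta-\theta'|\le\epsilon\delta}|Z_\theta-Z_{\theta'}|\Big\|_q\le C\delta|y|\,\mathcal J(\epsilon),\qquad \mathcal J(\epsilon)=\int_0^\epsilon\sqrt{\log(3/x)}\,dx.$$

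Taking $\varphi=g$, $\epsilon=1$ and $\theta'=0$ proves (a).

For (b), use the second choice of $\varphi$. Assumption 1(b) gives $\|Z_\theta\|_2\le\omega(\delta)\delta|y|$ at each point of the ball. Passing to an $\epsilon\delta$-net,

$$\Big\|\sup_{|\theta|\le\delta}|Z_\theta|\Big\|_2\le\delta|y|\inf_{0<\epsilon\le1}\big\{(3/\epsilon)^{p/2}\omega(\delta)+C\mathcal J(\epsilon)\big\}.$$

The infimum tends to zero with $\delta$. By Assumption 1(c), the expression in (b) differs from $Z_\theta$ by at most $\omega(\delta)\delta^2|y|_1$. This proves (b).

For (c), apply (a) on each shell $2^l\le1+|h|<2^{l+1}$. Its contribution to the $L^q$ norm is at most $C2^{-l/2}|y|/\sqrt N$. Sum over $l\ge0$. ∎

For $v\ge0$ with $N=|v|_1>0$, put $\rho(v)=\sum_i\big|N^{-1}\sum_kv_{ki}-1/m\big|$.

**Lemma 15 (Separation).** *Let Assumption 1 hold and let $0<\delta\le r_0$. Put $T_\delta=\{|\theta|=\delta\}$ in the concave case and $T_\delta=\{\theta\in\Theta:|\theta|\ge\delta\}$ in the bounded case.*

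*(a) If $\mathbb E\mathcal L_v\le-2\epsilon N$ on $T_\delta$ for some $\epsilon>0$, then*

$$\mathbb P\Big(\sup_{|\theta|\ge\delta}\mathcal L_v(\theta)>-\epsilon N\Big)\le\frac{C|v|^2}{\epsilon^2N^2}.$$

*(b) Let Assumption 3 hold and let $\omega(\delta)\le1/(4K)$. There are $\epsilon,\rho_0>0$, which may depend on $\delta$, such that the hypothesis of (a) holds whenever $\rho(v)\le\rho_0$.*

**Proof.** We have $\|\sup_{T_\delta}|G_v|\|_2\le C|v|$. In the concave case this is Lemma 14(a). In the bounded case the same chaining argument applies on $\Theta$. By Markov's inequality, $\mathcal L_v\le-\epsilon N$ on $T_\delta$ outside an event of the stated probability. In the concave case, $\mathcal L_v(0)=0$ gives

$$\mathcal L_v(\theta)\le\frac{|\theta|}\delta\,\mathcal L_v\Big(\frac{\delta\theta}{|\theta|}\Big)\qquad(|\theta|\ge\delta),$$

so the bound extends outward. This proves (a).

For (b), put $3\epsilon=\delta^2/(4K)$. On $T_\delta$ we have $m^{-1}\sum_i\mathbb Eg^i_\theta\le-3\epsilon$ and $|\mathbb Eg^i_\theta|\le K|\theta|\le C$. Thus $N^{-1}\mathbb E\mathcal L_v\le-3\epsilon+C\rho(v)$, and we take $\rho_0=\epsilon/C$. ∎

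**Lemma 16 (Weighted BvM).** *Let Assumptions 1 and 2 hold. Consider a sequence of arrays $v\ge0$ with $N=|v|_1\to\infty$ such that, for a fixed $c>0$,*

$$|v|^2=O(N),\qquad\Big|\sum_{k,i}v_{ki}b^i\Big|=O(\sqrt N),\qquad \bar V:=\frac1N\sum_{k,i}v_{ki}V^i\succeq cI.$$

*Suppose that for each $\delta>0$ there is $\epsilon>0$ with $\sup_{|\theta|\ge\delta}\mathcal L_v\le-\epsilon N$ with probability tending to one. Then a maximizer $\hat\theta$ of $\mathcal L_v$ exists with probability tending to one. With $\Delta=S_v/\sqrt N$,*

$$\sqrt N\,\hat\theta=\bar V^{-1}\Delta+o_P(1).$$

*Moreover, the total variation distance between $\Pi_v$ and the normal law with mean $\hat\theta$ and covariance $(N\bar V)^{-1}$ is $o_P(1)$.*

**Proof.** We follow the classical localization argument. Let

$$\Lambda(h)=\mathcal L_v(h/\sqrt N),\qquad \Lambda_0(h)=h^\top\Delta-\tfrac12h^\top\bar Vh.$$

The hypotheses give $\mathbb E|\Delta|^2=O(1)$. By Lemma 14(b), for each fixed $M$,

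$$\sup_{|h|\le M}|\Lambda(h)-\Lambda_0(h)|=o_P(1).\tag{B.1}$$

Fix a small $\delta$, so that in particular $\pi$ is bounded on $\{|\theta|\le\delta\}$. Assumption 1(c), Lemma 14(c) and Young's inequality give

$$\Lambda(h)\le-c'|h|^2+O_P(1)\quad\text{uniformly in }|h|\le\delta\sqrt N.\tag{B.2}$$

The same bound holds for $\Lambda_0$ on $\mathbb R^p$. With probability tending to one,

$$\int_{|h|>\delta\sqrt N}e^{\Lambda(h)}\pi(h/\sqrt N)\,dh\le N^{p/2}e^{-\epsilon N}.$$

Split $\mathbb R^p$ at the radii $M$ and $\delta\sqrt N$. Let $N\to\infty$ and then $M\to\infty$. Using Assumption 2, we obtain

$$\int\big|e^{\Lambda(h)}\pi(h/\sqrt N)-e^{\Lambda_0(h)}\pi(0)\big|\,dh=o_P(1).$$

Since $\bar V\preceq KI$, the integral of $e^{\Lambda_0}$ is bounded below by a positive constant. After normalization, the law of $\sqrt N\theta$ under $\Pi_v$ is within $o_P(1)$ in total variation of the normal law with mean $\bar V^{-1}\Delta$ and covariance $\bar V^{-1}$.

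On the separation event, continuity of $\mathcal L_v$ on $\{|\theta|\le\delta\}$ and $\mathcal L_v(0)=0$ show that a maximizer exists and that all maximizers lie in this ball. Put $\hat h=\sqrt N\hat\theta$. Since $\Lambda(\hat h)\ge0$, (B.2) gives $\hat h=O_P(1)$. Then (B.1) and $\Lambda(\hat h)\ge\Lambda(\bar V^{-1}\Delta)$ give

$$\tfrac12(\hat h-\bar V^{-1}\Delta)^\top\bar V(\hat h-\bar V^{-1}\Delta)=\Lambda_0(\bar V^{-1}\Delta)-\Lambda_0(\hat h)=o_P(1).$$

This proves the expansion of $\hat\theta$, and allows us to recenter the normal law at $\hat h$. ∎
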